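# Constant-depth encoded gates with polylogarithmic overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishna and Zémor proved that a binary linear code with distance $d$ and constant-depth gadgets for targeted CNOT gates has space overhead $n/k$ at least a fixed power of $d$. Their codes give each message one codeword, whereas the quantum codes that motivated them give each message a coset. We show that the polynomial tradeoff fails for cosets. For all large $d$ and every power of two $k\ge d$, we construct a binary coset code, and an associated CSS code, with distance at least $d$ and length $O(k\log^9 d)$, on which every targeted CNOT has an ancilla-free circuit of depth 12. The same depth suffices for any parallel layer of CNOTs whose control and target addresses have a common XOR difference. For these layers, we prove that the optimal overhead of ordinary linear codes is $\Theta(d/\log d)$. With length $O(k\log^{14}d)$, a stabilizer code supports all such layers of arbitrary two-qubit Clifford gates in constant depth. The circuits use unrestricted connectivity, and we do not bound the check weights. Whether constant rate is achievable remains open.

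## 1 Introduction

A code used for computation must allow individual encoded bits to be manipulated cheaply. Krishna and Zémor [1] showed that this is costly for linear codes. If every message bit of an $[n,k,d]$ code controls some encoded CNOT of constant depth, then
$$k=O\big(n/d^{1/q}\big), \tag{1}$$
where $q$ depends only on the depth. They offer this as evidence of a similar limit for high-rate quantum codes.

Their argument compares the input and the output of a gadget. Each message has a single codeword, so the difference is either zero or one fixed codeword. A few queries therefore reveal the control bit, and bounds on locally decodable codes [2] apply. If a message has many codewords, the difference can be masked by an arbitrary encoding of zero.

**Main question:** Does the tradeoff (1) persist when a gadget may output any of several encodings of the correct message?

**Our main result: An exponential reduction in overhead.** It does not. Allowing a coset of codewords for each message lowers the overhead from $d^{\Omega(1)}$ to $\operatorname{polylog} d$. The code and the gadgets remain linear, the code is the same before and after each gate, and the gadgets can perform many gates at once.

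**Additional context:** A logical basis state of a CSS code is a uniform superposition over a coset. Our construction therefore also shows that (1) is false for quantum codes. Taking $k=d$ gives stabilizer codes whose dimension and distance are both $n/\operatorname{polylog} n$, and on which each targeted Clifford gate is a single constant-depth unitary circuit.

### 1.1 Technical Overview

#### 1.1.1 Our Model

We keep the conventions of [1]. Gates have fan-in and fan-out at most 2 and may act on any pair of bits. Inputs are already encoded, and the cost of error correction is not counted. We change only the notion of a code.

A *coset code* is a subspace $C\subseteq\mathbb F_2^n$ with a linear surjection $\pi:C\to\mathbb F_2^k$. Every $c\in C$ is an encoding of the message $\pi c$. The code is *ordinary* if $\pi$ is injective. A *gadget* for a gate $G$ is a circuit that sends every encoding of $\mu$ to an encoding of $G\mu$.

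The classical distance $d_X$ is the least weight of an encoding of a nonzero message, so a message survives any $d_X-1$ erasures. As in [1], a gadget of depth $\ell$ is automatically robust to fewer than $2^{-\ell}d_X$ input erasures. Section 2 defines a dual distance $d_Z$. The associated CSS code has distance $\min(d_X,d_Z)$.

Let $k$ be a power of two, and give the message bits addresses in $\mathbb F_2^{\log_2 k}$. A *translation layer* is specified by a nonzero address $v$ and at most one two-bit gate on each pair $\{a,a+v\}$. Different pairs may receive different gates. A single targeted gate, on any two message bits, is a translation layer.

#### 1.1.2 Our Main Result

In all three theorems, $d$ is sufficiently large and $k\ge d$ is a power of two.

**Theorem 1.** *There is a binary coset code with $k$ message bits, length $n=O(k\log^9d)$ and $d_X,d_Z\ge d$, on which every translation layer of CNOT gates has a gadget of depth at most 12. The gadget consists of CNOT gates and uses no ancillas. The same circuit implements the layer on the associated $[[n,k,\ge d]]$ CSS code.*

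**Theorem 2.** *There is an $[[n,k,\ge d]]$ qubit stabilizer code with $n=O(k\log^{14}d)$ on which every translation layer of two-qubit Clifford gates is implemented, up to a global phase, by an ancilla-free unitary Clifford circuit. The depth is bounded by an absolute constant.*

For ordinary codes we determine the cost of translation layers up to a constant factor.

**Theorem 3.** *If an ordinary binary linear $[n,k,\ge d]$ code has gadgets of depth at most $\ell$ for all translation layers of CNOT gates, then $n=\Omega_\ell(kd/\log d)$. Length $O(kd/\log d)$ is achievable with constant depth and $O(n)$ ancillas.*

We make three remarks.

1. In the model of [1], Theorem 1 simulates every sparse CNOT circuit on $k$ bits with constant depth overhead and volume overhead $O(\log^9d)$.
2. A Beneš network performs any permutation of the addresses with $O(\log k)$ translation layers of swaps. Theorem 2 therefore implements an arbitrary layer of disjoint two-qubit Clifford gates in depth $O(\log k)$.
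3. We have not optimized the exponents. We do not know whether coset codes can combine constant rate, growing distance and constant-depth targeted CNOT gates.

**Proof idea:** Store the message as values of a polynomial. Translating the variable shifts the addresses, and multiplying by an interpolation polynomial selects a set of addresses. Both operations are local, but the second raises the degree. The usual ways to reduce the degree take at least logarithmic depth, so we reduce it gradually while gates continue to be applied.

To do so, we split the bits of each address between two polynomial codes. In each round the older code halves in length and passes one address bit to the younger code, which doubles. After $O(\log d)$ rounds the old code has disappeared, along with the degree it accumulated. This gives a cycle of codes in which every round can also perform any selection and shift.

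We then store the message in all codes of the cycle at once. A gadget advances every copy by one round, which maps the combined code to itself. For Theorem 2 we also build a code with sparse maps to and from its dual.

### 1.2 Related work

Coset encodings go back to wiretap coding [3], and our polynomial codes are packed secret sharing schemes [4]. Alternating multiplication with degree reduction is the method of Ben-Or, Goldwasser and Wigderson [5]. Spielman [6] combined it with bivariate polynomials and hypercube algorithms, obtaining polylogarithmic overhead in both width and depth. Damgård, Ishai and Krøigaard [7] route packed secrets through Beneš networks. Our halving map is additive folding, as used in FRI [8]. Spreading a rebuilding operation over many updates is a standard idea in data structures [9]. The new ingredient here is a linear degree reduction whose intermediate codes all keep their distance and all continue to accept gates.

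**Quantum setting:** Guyot and Jaques [10] rule out addressable CNOT gates built from single-qubit Clifford gates on CSS codes that do not split. He, Vaikuntanathan, Wills and Zhang [11] obtain addressable CCZ gates, which are diagonal, on nearly good codes. We use their technique of addressing by interpolation and translation.

Some high-rate codes have shallow gates that *generate* the logical Clifford group [12, 13], but a given targeted gate may then be a long product of generators. Constant-depth circuits for the individual Clifford generators are known for tiled concatenated codes [14] and for toric code blocks [15]. Both families have $kd=O(n)$. Lavasani, Zhu and Barkeshli [16] report constant-depth Dehn twists on constant-rate hyperbolic codes, whose distance is logarithmic. Golowich, Chang and Zhu [17] obtain addressable gates using ancillas and measurements. We know of no earlier family with $k,d\ge n/\operatorname{polylog}n$ and a constant-depth unitary circuit for every targeted CNOT.

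We also use several known devices: CNOT circuits from maps between codes [18], the symmetry of simplex codes [19], commutators of register updates [20], and phase gates from a reusable $\mathsf Y$ eigenstate [21].

## 2 Background & Notation

### 2.1 Basic Definitions

We use coset codes $Q=(C,\pi)$ over any finite field $F$ of characteristic two, with $C\subseteq F^n$ and $\pi:C\to F^k$. Codes that differ only in the order of their coordinates are identified.

The *dual* $Q^*=(C^*,\pi^*)$ is defined by $C^*=(\ker\pi)^\perp$ and
$$\langle u,c\rangle=\langle\pi^*u,\pi c\rangle\qquad(u\in C^*,\ c\in C). \tag{2}$$
Equivalently, the graphs of $\pi$ and $\pi^*$ are orthogonal complements in $F^{n+k}$. Thus $Q^{**}=Q$ and $\dim C+\dim C^*=n+k$.

Put $d_Z(Q)=d_X(Q^*)$ and $d(Q)=\min(d_X(Q),d_Z(Q))$. By (2), $d_Z(Q)\ge d$ holds if every message has an encoding that vanishes on any prescribed set of fewer than $d$ coordinates.

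For binary $Q$, the code $\mathrm{CSS}(Q)$ has logical basis $|\bar\mu\rangle\propto\sum_{\pi c=\mu}|c\rangle$. We use two standard facts [22]. Its distance is $d(Q)$. Applying the Hadamard gate $\mathsf H$ to every physical qubit maps it to $\mathrm{CSS}(Q^*)$ and acts logically as $\mathsf H^{\otimes k}$.

### 2.2 Combining Codes

Direct sums commute with duality, and their distance is the least distance of a summand.

Suppose the length of $P$ equals the message length of $Q$. Their *composition* is
$$P\cdot Q=(\pi_Q^{-1}(C_P),\ \pi_P\pi_Q).$$
We use two special cases.

- The *concatenation* is $Q_1\circ Q_2=Q_1^{\oplus k_2}\cdot Q_2^{\oplus n_1}$. Its words are the $c\in F^{n_1}\otimes C_2$ with $(1\otimes\pi_2)c\in C_1\otimes F^{k_2}$. Its messages lie in $F^{k_1}\otimes F^{k_2}$.
- Let $O$ have length $r$ and one message symbol, and let $Q_1,\dots,Q_r$ each have $k$ message symbols. Put $O[Q_1,\dots,Q_r]=O^{\oplus k}\cdot\bigoplus_jQ_j$, where the $a$-th copy of $O$ acts on the $a$-th message symbols of the $Q_j$.

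The code $\mathrm{Rep}_r$ consists of the constant words, with the common value as message. Its dual $\mathrm{Par}_r$ consists of all words, with the sum as message. Thus the blocks of $\mathrm{Rep}[Q_1,\dots,Q_r]$ all carry the message, while the messages of the blocks of $\mathrm{Par}[Q_1,\dots,Q_r]$ add up to it.

**Lemma 4.** *We have $(P\cdot Q)^*=P^*\cdot Q^*$, $\ d(P\cdot Q)\ge d(Q)$ and $d(Q_1\circ Q_2)\ge d(Q_1)d(Q_2)$.*

*Proof.* Applying (2) twice shows that the graphs of $P\cdot Q$ and $P^*\cdot Q^*$ are orthogonal. The first has dimension $\dim C_Q-k_Q+\dim C_P$, and similarly for the second. These dimensions add up to $n_Q+k_P$, which proves the first claim.

A word of $P\cdot Q$ with nonzero message has nonzero $Q$-message. A word of $Q_1\circ Q_2$ with nonzero message has at least $d_X(Q_1)$ rows with nonzero $Q_2$-message. This proves both bounds for $d_X$, and the first claim gives them for $d_Z$. ∎

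### 2.3 Gates & Circuits

A matrix is *$s$-sparse* if every row and every column has at most $s$ nonzero entries.

**Definition 5.** A matrix $N$ *lifts* $M$ from $Q$ to $Q'$ if $NC\subseteq C'$ and $\pi'Nc=M\pi c$ for all $c\in C$. Fix a set $\mathcal M$ of square matrices that contains the identity and is closed under transposition. We write $Q\xrightarrow{s}Q'$ if every $M\in\mathcal M$ has an $s$-sparse lift from $Q$ to $Q'$. A *walk* is a sequence of consecutive arrows.

Sums and products of lifts are lifts of the corresponding sums and products. If $N_i$ lifts $M_i$ from $Q_i$ to $Q_i'$, then $N_1\otimes N_2$ lifts $M_1\otimes M_2$ from $Q_1\circ Q_2$ to $Q_1'\circ Q_2'$. This is immediate from the description of concatenation above.

By (2), if $N$ lifts $M$ from $Q$ to $Q'$, then $N^T$ lifts $M^T$ from $Q'^*$ to $Q^*$. Hence duality reverses arrows.

Unless stated otherwise, $\mathcal M$ is the set of matrices $T_v\Lambda_S$. Here $T_v$ moves address $a$ to $a+v$, and $\Lambda_S$ is the diagonal projector onto an arbitrary set $S$ of addresses. The translation layer of CNOTs with controls $S$, where $S\cap(S+v)=\emptyset$, is the map $\mu\mapsto\mu+T_v\Lambda_S\mu$.

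**Lemma 6.** *Consider two blocks of a binary code $Q$, with messages $\mu,\mu'$, and let $M\in\mathcal M$.*

1. *If $Q\xrightarrow{s}Q$, a CNOT circuit of depth $s$ performs $\mu'\leftarrow\mu'+M\mu$, both classically and on $\mathrm{CSS}(Q)^{\otimes2}$.*
2. *If $Q\xrightarrow{s}Q^*$, a CZ circuit of depth $s$ applies the logical phase $(-1)^{\langle M\mu,\mu'\rangle}$.*
3. *If $Q^*\xrightarrow{s}Q$, a circuit of depth $s+2$ applies the conjugate of this phase by $\mathsf H$ on all logical qubits.*

*Proof.* Let $N$ be the lift. By König's theorem its support is a union of $s$ matchings. Placing CNOT gates on the support performs $c'\leftarrow c'+Nc$. For fixed $c$, this maps the coset of $\mu'$ onto the coset of $\mu'+M\mu$. Placing CZ gates on the support gives the phase $(-1)^{\langle Nc,c'\rangle}$, and (2) evaluates it. For the last claim, apply the second claim to $Q^*$ between two layers of physical Hadamard gates. ∎

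## 3 Main result

In this section we prove Theorems 1 and 2. We first take $k=2^m$ with $m$ large, so that the address space is $A=\mathbb F_2^m$, and construct codes of distance at least $k$. We work over a field $\mathbb F$ of size
$$q=2^e,\qquad e\text{ odd},\qquad 3m^2<q\le12m^2,$$
and return to bits in Section 3.4.

### 3.1 Two Codes Can Share an Address

For $I\subseteq[m]$, write $a_I$ for the restriction of $a\in A$ to $I$. An *$I$-code* is a coset code over $\mathbb F$ whose message symbols are indexed by $\mathbb F_2^I$. Write $[y\leftarrow x]$ for the matrix whose only nonzero entry is a 1 in row $y$ and column $x$.

**Definition 7.** There is a *step* from an $I$-code $B$ to an $I'$-code $B'$ if the following holds for each $v\in A$. There is a 2-sparse pattern $\Gamma_v$ such that, for every $a\in A$, the matrix $[(a+v)_{I'}\leftarrow a_I]$ has a lift from $B$ to $B'$ supported in $\Gamma_v$.

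The pattern does not depend on $a$, so any number of these lifts can be added without losing sparsity. By transposition, a step from $B$ to $B'$ gives a step from $B'^*$ to $B^*$.

**Lemma 8.** *Suppose there are steps from an $I$-code $B$ to an $I'$-code $B'$, and from an $I^c$-code $\tilde B$ to an $I'^c$-code $\tilde B'$. Then $B\circ\tilde B\xrightarrow{4}B'\circ\tilde B'$.*

*Proof.* Both concatenations have messages indexed by $A$. Under this indexing,
$$T_v\Lambda_S=\sum_{a\in S}[(a+v)_{I'}\leftarrow a_I]\otimes[(a+v)_{I'^c}\leftarrow a_{I^c}].$$
Lift each term by a tensor product. All of these lifts are supported in the 4-sparse pattern $\Gamma_v\otimes\tilde\Gamma_v$, and so is their sum. ∎

### 3.2 Polynomial Codes Admit Steps

In this section we construct the $I$-codes. They are Reed–Solomon codes over a large field $K$, in which each symbol is itself represented by a polynomial over $\mathbb F$.

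Let $K=\mathbb F(\theta)$ have degree $m$ over $\mathbb F$. For $\beta\in K$, let $\widetilde\beta\in\mathbb F[z]$ be the polynomial of degree less than $m$ with $\widetilde\beta(\theta)=\beta$. Embed $A$ in $K$ as an $\mathbb F_2$-subspace.

Let $b$ be the power of two with $3m<b\le6m$, and let $\Omega\subseteq K\setminus A$ be a union of $b$ cosets of $A$. Put
$$\nu=bq=O(m^3),\qquad h=\log_2\nu .$$
We take $m$ large enough that $2+2m+2h\le3m$.

Let $U_I=\{a\in A:a_I=0\}$, so that $A/U_I=\mathbb F_2^I$. For a subspace $U$, call $f\in K[x]$ *$U$-invariant* if $f(x+u)=f(x)$ for all $u\in U$. The polynomial $\prod_{u\in U}(x+u)$ is $U$-invariant and takes distinct values on distinct cosets of $U$. Interpolating in this polynomial gives the following fact.

> $(\ast)$ Any values on $j$ distinct cosets of $U$ are attained by a $U$-invariant polynomial of degree less than $j|U|$.

For $2\le t\le3m$, define the $I$-code $B(I,t)$ as follows. Its coordinates are the pairs $(\omega,z)\in(\Omega/U_I)\times\mathbb F$, so its length is $2^{|I|}\nu$. Its words are the arrays $c(\omega,z)=p_\omega(z)$ arising from

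- a $U_I$-invariant $f\in K[x]$ with $\deg f\le tk$ and $f(A)\subseteq\mathbb F$, and
- polynomials $p_\omega\in\mathbb F[z]$ with $\deg p_\omega\le tm$ and $p_\omega(\theta)=f(\omega)$.

Since $tm<q$ and $tk<|\Omega|$, a word determines the $p_\omega$ and $f$. Its message is the restriction of $f$ to $A/U_I$.

**Lemma 9.** *Every message has an encoding, and $d(B(I,t))\ge2^{|I|}$.*

*Proof.* A nonzero $f$ is nonzero at no fewer than $(b-t)k\ge k$ points of $\Omega$, hence on at least $k/|U_I|=2^{|I|}$ cosets of $U_I$. Each such coset has $p_\omega\ne0$ and contributes a nonzero coordinate. This bounds $d_X$.

Now fix a message and fewer than $2^{|I|}$ coordinates. By $(\ast)$, some $U_I$-invariant $f$ of degree less than $2k$ agrees with the message on $A$ and vanishes on the cosets underlying these coordinates. Taking $p_\omega=\widetilde{f(\omega)}$ gives an encoding that vanishes on them. This proves surjectivity and bounds $d_Z$. ∎

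**Lemma 10.** *If $I$ and $I'$ differ in at most one element and $2\le t<3m$, there is a step from $B(I,t)$ to $B(I',t+1)$.*

*Proof.* Let $W=U_I\cap U_{I'}$. It has index at most 2 in both $U_I$ and $U_{I'}$. Fix $a,v\in A$. By $(\ast)$, there is a $W$-invariant $\chi$ of degree less than $k$ whose restriction to $A$ is the indicator of $a+v+W$. Define
$$c'(\omega,z)=\sum_{u\in U_{I'}/W}\widetilde{\chi(\omega+u)}(z)\;c(\omega+u+v,\,z).$$
Each summand depends only on $\omega+u+W$, so $c'$ is well defined on $(\Omega/U_{I'})\times\mathbb F$.

If $c$ arises from $f$ and $(p_\omega)$, then $c'$ arises from
$$f'(x)=\sum_{u}\chi(x+u)f(x+u+v),\qquad p'_\omega=\sum_u\widetilde{\chi(\omega+u)}\,p_{\omega+u+v}.$$
The polynomial $f'$ is $U_{I'}$-invariant and has degree at most $(t+1)k$. Also $\deg p'_\omega\le(t+1)m$ and $p'_\omega(\theta)=f'(\omega)$.

For $x\in A$, we have $\chi(x+u)=1$ for exactly one $u$ when $x\in a+v+U_{I'}$, and for no $u$ otherwise. For that $u$, $f(x+u+v)=f(a)$. Thus $c\mapsto c'$ lifts $[(a+v)_{I'}\leftarrow a_I]$.

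An output coordinate depends on an input coordinate only if they have the same $z$ and the output coset, translated by $v$, meets the input coset. This pattern is 2-sparse and independent of $a$. ∎

### 3.3 A Cycle of Codes

In this section we arrange the steps so that one code disappears while another grows to replace it. Put $R=B([m],2+m+h)$.

**Lemma 11.** *For any $Y,Y'\in\{R,R^*\}$, there is a walk of $m+2h$ arrows $\xrightarrow{4}$ from $Y$ to $Y'$. Every code on it has length at most $k\nu^2$ and distance $d(\cdot)\ge k$.*

*Proof.* Fix an ordering of $[m]$ and let $I_j$ be its first $j$ elements. We define two chains of $m+2h$ steps each.

| Steps | Falling chain, starting at $R$ | Rising chain, starting at $\mathrm{Rep}_1$ |
|---|---|---|
| first $h$ | keep the index set $[m]$ | pass through $\mathrm{Rep}_2,\mathrm{Rep}_4,\dots,\mathrm{Rep}_{\nu/2}$ to $B(\emptyset,2)$ |
| next $m$ | index sets $I_1^c,\dots,I_m^c$ | index sets $I_1,\dots,I_m$ |
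| last $h$ | pass through $\mathrm{Par}_{\nu/2},\dots,\mathrm{Par}_1$ | keep the index set $[m]$ |

Steps between codes $B(\cdot,\cdot)$ come from Lemma 10 and increase $t$ by one. The rising chain thus ends at $R$. The largest $t$ in the falling chain is $2+2m+2h\le3m$.

The remaining steps join $\emptyset$-codes, where we need only a 2-sparse lift of the identity. In the rising chain, duplicate every symbol. This also works for entering $B(\emptyset,2)$, in which a constant word encodes its value. In the falling chain, add symbols in pairs. To leave $B(\emptyset,t)$, first write its message as a linear form $\sum_xw_xc_x$ and scale coordinate $x$ by $w_x$.

Dualizing and reversing a rising chain gives a falling chain that starts at $R^*$. Dualizing and reversing a falling chain gives a rising chain that ends at $R^*$. Both follow the same schedule of index sets, for the reversed ordering of $[m]$. The ordering was arbitrary and $R$ does not depend on it. We can therefore choose a falling chain $(B_j)$ from $Y$ and a rising chain $(\tilde B_j)$ to $Y'$ whose index sets are complementary at all times.

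By Lemma 8, the codes $B_j\circ\tilde B_j$ form a walk. It starts at $Y$ and ends at $Y'$, because $\mathrm{Rep}_1=\mathrm{Par}_1$ is the trivial code. Every $I$-code used has length at most $2^{|I|}\nu$ and distance at least $2^{|I|}$. Lemma 4 gives the stated parameters. ∎

The next lemma turns a cycle into a single code. It holds for any $\mathcal M$.

**Lemma 12.** *If $(Q_t)_{t\in\mathbb Z_L}$ is a closed walk of arrows $\xrightarrow{s}$, then $G=\mathrm{Rep}[Q_0,\dots,Q_{L-1}]$ satisfies $G\xrightarrow{s}G$.*

*Proof.* Given $M\in\mathcal M$, send block $t$ to block $t+1$ by a lift of $M$, for every $t$. If all input blocks carry $\mu$, all output blocks carry $M\mu$. ∎

### 3.4 Returning to Bits

Identify $\mathbb F$ with $\mathbb F_2^e$ through a basis $(\beta_i)$ with $\operatorname{Tr}(\beta_i\beta_j)=\delta_{ij}$. Such a basis exists for every $e$ [23]. The binary inner product is then $\operatorname{Tr}(xy)$, and multiplication by a scalar is a symmetric matrix.

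An *inner code* is a binary coset code with message space $\mathbb F$. For arrows between inner codes, $\mathcal M$ is the set of scalar multiplications. The basic example is the Hadamard code $\mathrm{Had}$, which encodes $x$ as $(\operatorname{Tr}(\alpha x))_{\alpha\in\mathbb F}$. Every nonzero scalar lifts to a permutation of its coordinates, so $\mathrm{Had}\xrightarrow{1}\mathrm{Had}$.

Let $D$ be the binary code of length $e$ with constraints $x_2=x_3,\dots,x_{e-1}=x_e$ and message $x_1$. It satisfies $D^*=D$. For a code $Q$ of length $n$ over $\mathbb F$, let $Q_{\rm bin}$ be its binary expansion. For an inner code $J$, put
$$Q\diamond J=D^{\oplus k}\cdot Q_{\rm bin}\cdot J^{\oplus n}.$$
This is a binary code with $k$ message bits.

**Lemma 13.** *We have $(Q\diamond J)^*=Q^*\diamond J^*$ and $d(Q\diamond J)\ge d(Q)$. If $Q\xrightarrow{s}Q'$ and $J\xrightarrow{s'}J'$, then $Q\diamond J\xrightarrow{ss'}Q'\diamond J'$.*

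*Proof.* Taking traces in (2) and comparing dimensions gives $(Q_{\rm bin})^*=(Q^*)_{\rm bin}$. Lemma 4 then gives the first claim. A word with nonzero message has at least $d_X(Q)$ nonzero $J$-blocks, and the same argument applies to the dual.

For the last claim, take a lift of $M\in\mathcal M$ from $Q$ to $Q'$. Replace each nonzero entry by a lift of that scalar from $J$ to $J'$, and each zero entry by a zero block. The result is $ss'$-sparse and acts as $M$ on $\mathbb F^k$. Since $M$ has entries in $\mathbb F_2$, it acts separately on the $e$ binary components of the symbols. It therefore preserves $D^{\oplus k}$ and induces $M$ on its messages. ∎

Finally, we can increase the message length without changing the overhead. Take a direct sum of $2^j$ copies of a code, and use $j$ new address bits to select the copy. A matrix $T_v\Lambda_S$ permutes the copies and acts on each by a matrix of the same form. Hence this operation preserves distance and all arrows, including their sparsity.

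### 3.5 Proof of Theorem 1

Let $m=\lceil\log_2d\rceil$. Apply Lemma 12 to the walk from $R$ to $R$ in Lemma 11. This gives a code $G$ of length $O(2^mm^7)$ with $d(G)\ge d$ and $G\xrightarrow{4}G$.

Let $Q$ be the direct sum of $k/2^m$ copies of $G\diamond\mathrm{Had}$. By Lemma 13, $Q$ has length $O(km^9)$, has $d(Q)\ge d$, and satisfies $Q\xrightarrow{4}Q$.

Our code consists of two blocks of $Q$. The first carries the message $\mu$, and the second is constrained to carry $\mu'=0$. This is a composition with $Q\oplus Q$, so both distances are at least $d$. For a layer with controls $S$ and difference $v$, use Lemma 6 to perform
$$\mu'\leftarrow\mu'+\Lambda_S\mu,\qquad \mu\leftarrow\mu+T_v\mu',\qquad \mu'\leftarrow\mu'+\Lambda_S\mu .$$
The second update gives $\mu+T_v\Lambda_S\mu$. It leaves the addresses in $S$ unchanged, so the third update restores $\mu'=0$. The total depth is at most 12. By Lemma 6, the circuit has the same action on the CSS code. ∎

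### 3.6 Sparse Maps Between a Code and Its Dual

Theorem 2 needs the last two parts of Lemma 6, and hence arrows in both directions between a code and its dual. The following lemma provides them for any $\mathcal M$, over any finite field of characteristic two. An unlabelled arrow has sparsity bounded by an absolute constant.

**Lemma 14.** *Suppose a closed walk of $L_0$ arrows $\xrightarrow{4}$ passes through some code and through its dual. Suppose all its codes have length at most $n$ and distance at least $d$. Then there is a code $V$ of length $O(L_0^3n)$ with $d(V)\ge d$ and $V\to V^*\to V$.*

*Proof.* The dual of the walk, traversed backwards, is a closed walk that shares a code with the original. Joining the two gives a closed walk $(Q_t)_{t\in\mathbb Z_L}$, with $L=2L_0$, whose multiset of codes is invariant under duality. Let $G=\mathrm{Rep}[Q_0,\dots,Q_{L-1}]$.

*A path from $G^*$ to $G$.* We define codes $P_1,\dots,P_{2L-1}$ such that
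$$P_w\to P_{w'}\quad\text{whenever }|w-w'|\le1. \tag{3}$$
For $1\le w\le L$, let
$$P_w=\mathrm{Par}\big[\ \mathrm{Rep}[Q_j,\dots,Q_{j+w-1}]\ :\ j\in\mathbb Z_L\ \big].$$
A word has blocks $c_{j,i}\in Q_{j+i}$ for $0\le i<w$. All blocks with first index $j$ carry the same message $\mu_j$, and the overall message is $\sum_j\mu_j$.

To lift $M$ from $P_w$ to $P_{w'}$, obtain $c'_{j+1,i}$ from $c_{j,i}$ by a lift of $M$, for each $i<\min(w,w')$. If $w'=w+1$, also obtain $c'_{j+1,w}$ from $c'_{j+1,w-1}$ by a lift of the identity. This map has bounded sparsity and gives $\mu'_{j+1}=M\mu_j$, as required.

The code $P_L$ is $\mathrm{Par}$ of $L$ copies of $G$. For $0\le i<L$, let $P_{L+i}$ be $\mathrm{Par}$ of $L-i$ copies of $G$. To obtain (3) in this range, apply Lemma 12 in each copy. Then, if the number of copies changes, add two copies together or append a zero copy.

By the invariance of the multiset, $P_{2L-1}=G=P_1^*$. Put $p=2L-2$, and extend the sequence to all integers by $P_{w+p}=P_w^*$. It has period $2p$, and (3) holds throughout because duality reverses arrows. Each $P_w$ has length at most $L^2n$ and distance at least $d$.

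*A self-dual outer code.* Choose an odd $u$ such that $r=2^u-1$ satisfies $2p\le r\le8p+3$. The Reed–Muller code $\mathrm{RM}((u-1)/2,u)$, with coordinates indexed by $\mathbb F_{2^u}$, is self-dual and invariant under multiplication of the indices by nonzero elements [24]. It contains the all-ones word and no word of weight one.

Extend its scalars to our field and regard coordinate $0$ as the message. It is then the graph of a coset code $O$ of length $r$. This code satisfies $O^*=O$. Ordering its coordinates by powers of a primitive element, the cyclic shift preserves both $O$ and its message.

*The code $V$.* Let $w(j)=\lfloor2pj/r\rfloor$, and put
$$V=O[P_{w(0)},\dots,P_{w(r-1)}].$$
Block indices can be read modulo $r$, since $w(j+r)=w(j)+2p$. By Lemma 4, $V$ has the stated parameters and $V^*=O[P_{w(0)+p},\dots,P_{w(r-1)+p}]$.

Let $\rho=(r+1)/2$. Since $2p\rho/r=p+p/r$, we have $w(j+\rho)-w(j)\in\{p,p+1\}$. Hence block $j+\rho$ of $V^*$ is either $P_{w(j)}$ or $P_{w(j)+1}$. By (3), there are arrows in both directions between this block and block $j$ of $V$.

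Lift $M$ along these arrows for all $j$ at once. The tuple of block messages is shifted cyclically and multiplied by $M$. As $O$ is invariant under cyclic shifts, the resulting maps lift $M$ from $V$ to $V^*$ and from $V^*$ to $V$. ∎

We apply the lemma twice: once over $\mathbb F$ and once to inner codes.

**Corollary 15.** *There is a binary code $Q$ with $2^m$ message bits, length $O(2^mm^{14})$, distance $d(Q)\ge2^m$ and $Q\to Q^*\to Q$.*

*Proof.* Lemma 11 gives a closed walk of $O(m)$ arrows through $R$ and $R^*$. Lemma 14 yields a code $V$ over $\mathbb F$ of length $O(2^mm^9)$ and distance at least $2^m$, with $V\to V^*\to V$.

Next we find a closed walk through $\mathrm{Had}$ and $\mathrm{Had}^*$. The code $\mathrm{Had}^*$ consists of all words $(c_\beta)_{\beta\in\mathbb F}$, with message $\sum_\beta c_\beta\beta$. Each of the following maps is a 2-sparse lift of the identity.

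1. Go from $\mathrm{Had}$ to $\mathrm{Had}^*$ by keeping the coordinates $\beta_1,\dots,\beta_e$ and setting the others to zero. This is correct because $x=\sum_i\operatorname{Tr}(\beta_ix)\beta_i$.
2. Duplicate the word $e$ times in succession. This reaches $\mathrm{Rep}[\mathrm{Had}^*,\dots,\mathrm{Had}^*]$ with $q$ blocks, which we index by $\alpha\in\mathbb F$.
3. Multiply entry $(\alpha,\beta)$ by $\operatorname{Tr}(\alpha\beta)$. If the message is $x$, block $\alpha$ now has parity $\operatorname{Tr}(\alpha x)$. We have reached $\mathrm{Had}\circ\mathrm{Par}_q$.
4. Add bits in pairs within each block, $e$ times in succession, returning to $\mathrm{Had}$.

On every code visited, nonzero scalars lift to coordinate permutations. We thus have a closed walk of $2e+2$ arrows $\xrightarrow{2}$ through codes of length at most $q^2$. Lemma 14 yields an inner code $J$ of length $O(e^3q^2)=O(m^5)$ with $J\to J^*\to J$. By Lemma 13, $Q=V\diamond J$ has the required properties. ∎

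### 3.7 Proof of Theorem 2

Let $m=\lceil\log_2d\rceil$, and let $Q$ be the direct sum of $k/2^m$ copies of the code in Corollary 15. Then $Q\to Q^*\to Q$, and composing the two arrows gives $Q\to Q$. All three operations of Lemma 6 therefore have constant depth.

Take two blocks of $\mathrm{CSS}(Q)$. The first holds the data. Fix every logical qubit of the second in the $+1$ eigenstate of $\mathsf Y$, by adding its logical $\mathsf Y$ operator to the stabilizer. The result is a stabilizer code of length $O(k\log^{14}d)$, with $k$ logical qubits and distance at least $d$.

*Single-qubit gates.* Fix any set $S$ of addresses. Apply parts 1 and 2 of Lemma 6, in that order, with $M=\Lambda_S$. At each address in $S$, the data qubit controls $\mathsf{ZX}=i\mathsf Y$ on the second block. This applies $\mathsf S=\operatorname{diag}(1,i)$ to the data qubit and leaves the second block unchanged.

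The conjugate of this operation by $\mathsf H$ on all logical qubits is also available. It consists of part 1 with the blocks exchanged, followed by part 3. Since $\mathsf{HYH}=-\mathsf Y$, it applies $\mathsf{HS^\dagger H}$ at the addresses in $S$, again leaving the second block unchanged.

*CNOT layers.* If $S\cap(S+v)=\emptyset$, perform the pair of updates
$$\mu\leftarrow\mu+T_v\Lambda_S\mu',\qquad\mu'\leftarrow\mu'+\Lambda_S\mu$$
twice. The vector $\Lambda_S\mu$ never changes. The net effect is $(\mu,\mu')\mapsto(\mu+T_v\Lambda_S\mu,\ \mu')$ for every $\mu'$, so the state of the second block is preserved.

*General layers.* Up to phases, the two-qubit Clifford group is finite and is generated by CNOT together with $\mathsf S$ and $\mathsf{HS^\dagger H}$ on either qubit. Fix a word in these generators for each group element. Given a translation layer, order each of its pairs and group the pairs by the gate they receive. There are boundedly many groups. For each group, apply its word to all of its pairs simultaneously, using the operations above. The total depth is bounded by an absolute constant. ∎

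## A Translation layers on ordinary linear codes

In this appendix we prove Theorem 3.

**Lower bound.** Put $s=2^\ell$. In a gadget of depth $\ell$, each output depends on at most $s$ inputs, and each input affects at most $s$ outputs.

Write the encoding map as an $n\times k$ matrix with columns $g_a$. Let $\Delta\ge d$ be its largest column weight and $w$ its largest row weight.

The gadget for $\mathrm{CNOT}_{a,b}$ sends $0$ to $0$ and $g_a$ to $g_a+g_b$. Hence $|g_a+g_b|\le s|g_a|$, and so $|g_b|\le(s+1)|g_a|$. Every column therefore has weight at least $\Delta/(s+1)$, which gives
$$nw\ge k\Delta/(s+1). \tag{4}$$

Fix a row $\phi$ of weight $w$ and a nonzero address $v$. From each pair $\{a,a+v\}$ that meets $\operatorname{supp}\phi$, choose one element of $\operatorname{supp}\phi$ as a target. The other elements of these pairs form a set $S_0$ with $w/2\le|S_0|\le w$.

For $S\subseteq S_0$, consider the layer with controls $S$. The output of its gadget in the position of $\phi$ is $\langle\phi+\mathbf 1_S,\mu\rangle$. This linear form is determined by at most $s$ input coordinates, so it lies in the span of their rows. Thus $\mathbf 1_S$ is a sum of at most $s+1$ rows.

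Take a smallest set of rows with sum $\mathbf 1_S$. Its rows can be listed so that each one meets $S_0$ or the support of an earlier row. Otherwise, at some point the unlisted rows would avoid $S_0$ and all listed rows. They would then sum to zero, contradicting minimality.

Before each choice, $S_0$ and the supports of the listed rows cover at most $(s+1)w$ addresses. Each address lies in at most $\Delta$ rows. Counting the lists, with an option to stop at each stage, gives
$$2^{w/2}\le\big((s+1)w\Delta+1\big)^{s+1}.$$
Hence $w=O_\ell(\log\Delta)$. By (4), $n=\Omega_\ell(k\Delta/\log\Delta)=\Omega_\ell(kd/\log d)$.

**Upper bound.** Let $j\ge2$ be the power of two with $\frac12\log_2d<j\le\log_2d$. Divide the addresses into groups of size $j$ according to their leading bits. Encode each group by the Hadamard code of length $2^j$, repeated $\lceil d/2^{j-1}\rceil$ times. Each block has distance at least $d$ and length at most $3d$, so $n=O(kd/\log d)$.

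Every invertible matrix on a group lifts to a permutation of its block. Every diagonal projector $\Lambda\ne1$ is the sum of two invertible matrices, namely the cyclic shift $\Sigma$ and $\Sigma+\Lambda$. Indeed, $\det(\Sigma+\Lambda)=1+\det\Lambda=1$.

It follows that every $T_v\Lambda_S$ has a 2-sparse lift, and every translation layer of CNOTs has a 3-sparse lift. A 3-sparse linear map can be computed in constant depth with $O(n)$ ancillas. ∎
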